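# Interval Selection with Binary Predictions: Optimal Robustness at Optimal Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

We study deterministic online interval selection with proportional weights and revocable acceptances. Intervals arrive in any order, each with a bit predicting whether it belongs to an optimal solution. Without predictions the optimal competitive ratio is $2\phi+1$, where $\phi$ is the golden ratio. Karavasilis [6] gave an algorithm that is $\frac{3\lambda}{\lambda-1}$-consistent and $\frac{4\lambda^2+2\lambda}{\lambda-1}$-robust. Han [5] showed that the best consistency compatible with bounded robustness is $\phi^2$, and that the best robustness at this consistency lies between $4\phi+3\approx9.472$ and $\phi^5\approx11.090$.

We close this gap with an algorithm that is $\phi^2$-consistent and $(4\phi+3)$-robust. It belongs to a family whose guarantees run continuously from $(\phi^2,4\phi+3)$ to $(2\phi+1,2\phi+1)$. At consistency $4$, for example, the robustness improves from $7$ to $4.55$.

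We also give a new lower bound, which shows that the second endpoint is optimal as well: at robustness $2\phi+1+\epsilon$, the best consistency is $2\phi+1-\Theta(\epsilon)$. Under a stronger form of consistency, our trade-off is exactly optimal for all consistencies between $\phi^2$ and $2.73$.

## 1 Introduction

In online *interval selection*, intervals of the real line arrive one at a time and an algorithm maintains a disjoint subset of them. We consider *proportional* weights, so the objective is the total length selected, and *any-order* arrivals [2]. If all decisions are final, no constant competitive ratio is possible [7]. We therefore allow *revocable acceptances*: a new interval may displace those it overlaps. In this model, algorithm LR of Garay et al. [4] is $(2\phi+1)$-competitive, and Tomkins [10] proved that no deterministic algorithm does better.

Algorithms with predictions [8, 9] aim to beat such bounds when their advice is good (*consistency*), while keeping a guarantee when it is not (*robustness*). We use the model of Karavasilis [6], in which every interval arrives with one bit of advice. For each $C\in[\phi^2,2\phi+1]$, we give a $C$-consistent algorithm with robustness

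$$
R(C)=\begin{cases}
1+\phi^2v+\max\{2\phi,\;v+v^2\}, & v=\dfrac1{C-2},\quad \phi^2\le C\le3,\\[2ex]
1+\phi^3v+\phi v^2, & v=\dfrac2{C-1},\quad 3\le C\le2\phi+1.
\end{cases}\tag{1}
$$

This function is continuous and decreasing, with $R(\phi^2)=4\phi+3$, $R(3)=\phi^4\approx6.854$ and $R(2\phi+1)=2\phi+1$. Both endpoints are Pareto-optimal. Between them our bounds for ordinary consistency do not meet (Table 1).

**Related work.** Algorithm Revoke-Proportional of [6] is $\frac{3\lambda}{\lambda-1}$-consistent and $\frac{4\lambda^2+2\lambda}{\lambda-1}$-robust for $\lambda>1$. Our pair $(3,\phi^4)$ improves both of these bounds for every $\lambda$.

The closest work is by Han [5]. Han's BANK algorithms attain the (consistency, robustness) pairs $(\phi^2,\phi^5)$, $(25/9,10)$ and $(4,7)$, among others. At these consistencies our robustness is below $9.48$, $7.61$ and $4.55$. For robustness below $7$, no consistency guarantee better than that of LR was known. Han also proves that consistency $\phi^2$ requires robustness $4\phi+3$, leaves open whether this is attainable, and shows that robustness $R$ requires consistency $R/(\sqrt R-1)^2$. We improve the last bound for $2\phi+1\le R<5.4$.

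*Table 1: Bounds on the best consistency of a deterministic $R$-robust algorithm.*

| $R$ | Lower bound [5] | Lower bound (new) | Upper bound (new) | Upper bound [4, 5] |
|---|---|---|---|---|
| $2\phi+1$ | 3.78 | $2\phi+1$ | $2\phi+1$ | $2\phi+1$ |
| 4.5 | 3.57 | 3.75 | 4.04 | $2\phi+1$ |
| 5 | 3.27 | 3.29 | 3.72 | $2\phi+1$ |
| 6 | 2.85 | – | 3.27 | $2\phi+1$ |
| 7 | $>\phi^2$ | – | 2.95 | 4 |
| 10 | $\phi^2$ | – | $\phi^2$ | $25/9$ |

Two of our ingredients come from [5]: passing a record of lost predicted intervals along replacements, and filtering out predictions that overlap earlier ones. Covering the input by neighborhoods of the selected intervals goes back to the analysis of LR. What is new is that each selected interval has a separate replacement threshold on each side. These thresholds depend on *where* the lost intervals lie, whereas BANK records their total length.

With irrevocable decisions, predictions have been studied by Boyar et al. [3] for unit weights, and by Antoniadis et al. [1] for proportional weights in order of starting times.

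*Structure of the paper.* Section 2 defines the model and states the results we cite. Section 3 presents the algorithm and its analysis. Section 4 contains the lower bounds.

## 2 Problem Setting, Definitions and Discussion

An interval $I=[s(I),f(I))$ has weight $w(I)=f(I)-s(I)>0$. Two intervals *conflict* if they intersect. The algorithm *holds* a set of non-conflicting intervals. It either rejects an arriving interval, or accepts it and displaces the held intervals that conflict with it. Rejected and displaced intervals are lost for good. We write $ALG$ for the final weight held and $OPT$ for the offline optimum. All ratios are strict, and all algorithms are deterministic. We often use $\phi^2=\phi+1$ and $\phi^3=2\phi+1$.

**Predictions.** Each interval $I$ arrives with a bit $Prd(I)$. It is *positive* if $Prd(I)=1$ and *negative* otherwise. The predictions are *accurate* if the positive intervals form an optimal solution. An algorithm is *$C$-consistent* if $OPT\le C\cdot ALG$ whenever the predictions are accurate. It is *$R$-robust* if $OPT\le R\cdot ALG$ on every input.

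We call an algorithm *strongly $C$-consistent* if, whenever the positive intervals are pairwise disjoint, their total weight is at most $C\cdot ALG$. This implies $C$-consistency. It says that, on an accurately predicted input, the algorithm is competitive at every moment against the optimal intervals seen so far.

**Error.** We use the error measure of [6], relative to a fixed optimal solution. A negative interval in that solution contributes its weight. A positive interval outside it contributes the weight of the optimal intervals it conflicts with, minus its own weight. The sum of these contributions is $\eta$.

An interval is *trusted* if it is positive and disjoint from all earlier trusted intervals. Every other interval is *untrusted*. The set $P$ of trusted intervals is exactly the solution of algorithm Naive in [6].

**Theorem 2.1** (Karavasilis [6, Theorem 3.5]). *On every input, $w(P)\ge OPT-\eta$.*

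**Theorem 2.2** (Han [5, Theorems 2 and 4]). *No deterministic algorithm with bounded robustness has consistency below $\phi^2$. Every deterministic $\phi^2$-consistent algorithm has robustness at least $4\phi+3$.*

## 3 Revocable Acceptances

Trusted intervals are disjoint. So once a trusted interval sticks out of a held interval $I$ on one side, no later trusted interval that meets $I$ can reach further on that side. Our algorithm starts with the threshold $\phi$ of LR on both sides of an untrusted interval, and raises the thresholds only when this happens.

Fix $C\in[\phi^2,\phi^3]$ and set

$$
(p,t)=\begin{cases}(C-2,\;1)& C\le3,\\ \left(\frac{C-1}2,\;\frac{C-1}2\right)& C\ge3,\end{cases}\qquad v=\frac1p .
$$

This $v$ is the one in (1), and

$$
1/\phi\le p\le t\le\phi,\qquad t\ge1,\qquad 1+p+t=C.
$$

The left and right *overhangs* of an interval $A\supseteq I$ are $s(I)-s(A)$ and $f(A)-f(I)$. We associate the following objects with a held interval $I$ of weight $w$.

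**Core.** The *charge* $Q(I)$ is a finite union of half-open pieces of trusted intervals. The *core* $K(I)$ is the smallest interval containing $I\cup Q(I)$. Its left and right overhangs are $a(I)$ and $b(I)$. A side of $I$ is *closed* if the overhang of the core on that side is positive, and *open* otherwise.

**Window.** If $I$ is untrusted, it has a *window* $Y(I)\supseteq K(I)$. On a closed side, the window has the same overhang as the core. On an open side, its overhang is $pw$ if the other side is open, and $tw$ if the other side is closed.

**Zone.** The *zone* $Z(I)$ is an interval containing $I$, with left and right overhangs $\ell(I)$ and $r(I)$. It is always *safe*, meaning that

$$
w+a\le p\,r,\qquad w+b\le p\,\ell,\tag{2}
$$

$$
w+\ell\le\phi\, r,\qquad w+r\le\phi\,\ell.\tag{3}
$$

By (3), the smaller overhang $m$ satisfies $w+m\le\phi m$, so $\ell,r\ge\phi w$.

Given any lower bounds on $\ell$ and $r$, there is a least safe zone that respects them. First raise both overhangs to $\phi w$ and to the values required by (2), if they are smaller. Then, if $\ell\le r$, replace $\ell$ by $\max\{\ell,(w+r)/\phi\}$, which is still at most $r$. The case $r\le \ell$ is symmetric.

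**Algorithm 1: Revoke-Zones**

On the arrival of $J$:

1. Let $D$ be the set of held intervals conflicting with $J$.
2. For $I\in D$, let $G(I)=Y(I)$ if $J$ is trusted, and $G(I)=Z(I)$ otherwise.
3. If $J\subseteq\bigcup_{I\in D}G(I)$, reject $J$. If $J$ is trusted, then for each $I\in D$, add $J\cap Y(I)$ to $Q(I)$ and enlarge $Z(I)$ to the least safe zone containing it.
4. Otherwise, accept $J$ and displace $D$. Let $Q(J)$ be the union of the charges of $D$, together with $J$ itself if $J$ is trusted. Let $Z(J)$ be the least safe zone containing $J$ and the zones of $D$.

If $J$ is trusted, every member of $D$ is untrusted, so step 2 is well defined. If $D$ is empty, $J$ is accepted.

**Theorem 3.1.** *For every $C\in[\phi^2,2\phi+1]$ and every input, Revoke-Zones satisfies*

$$
w(P)\le C\cdot ALG\qquad\text{and}\qquad OPT\le R(C)\cdot ALG.
$$

*In particular, it is strongly $C$-consistent and $R(C)$-robust.*

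We show that the cores cover $P$ and the zones cover the input, and then bound their lengths.

**Lemma 3.2.** *At all times, $K(I)\subseteq Z(I)$ for every held $I$. The charges of the held intervals cover all trusted intervals seen so far, and their zones cover all intervals seen so far.*

*Proof.* We use induction. If $K(I)\subseteq Z(I)$, then $Y(I)\subseteq Z(I)$, because $p,t\le\phi$ and $\ell,r\ge\phi w$. So a rejected interval lies in the union of the zones, and a core that grows in step 3 stays inside its zone. A rejected trusted interval is covered by the pieces added to the charges. An accepted interval inherits the charges and the zones of the intervals it displaces, and its zone contains all of them. ∎

We now set up notation for an acceptance. When $J$ is accepted, some point $z\in J$ lies in none of the intervals $G(I)$. Split $D$ into $D_L$ and $D_R$, according to whether $G(I)$ lies to the left or to the right of $z$. Put

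$$
x=z-s(J),\qquad y=f(J)-z,\qquad x+y=w(J).
$$

For $I\in D_L$, let $\gamma(I)$ be the right overhang of $G(I)$. Since $s(J)<f(I)$ and $f(I)+\gamma(I)\le z$, we have

$$
\gamma(I)\le x\qquad\text{and}\qquad s(J)-s(I)\le w(I).\tag{4}
$$

Hence the core and the zone of $I$ protrude to the left of $J$ by at most $w(I)+a(I)$ and $w(I)+\ell(I)$, respectively. The mirror statements hold for $D_R$, with $y$ in place of $x$.

Let $\ell_1=(2+v)/\phi$. Since $1+v\ge\phi$, we have $\phi\le\ell_1\le1+v$.

**Lemma 3.3.** *Let $J$ be a held untrusted interval, scaled so that $w(J)=1$.*

1. *If both sides are open, then $\ell=r=\phi$.*
2. *If only the left side is closed, then $a\le p$, $\ell\le\ell_1$ and $r\le1+v$. The mirror statement holds if only the right side is closed.*
3. *If both sides are closed, then $\min\{a,b\}\le p$, $\max\{a,b\}\le t$ and $\ell,r\le(1+t)v$.*

*Proof.* Consider the acceptance of $J$, where $G(I)=Z(I)$. For $I\in D_L$, the core and the zone of $I$ lie to the left of $z$, and $r(I)\le x$ by (4). By (2) and (3), they protrude to the left of $J$ by at most $p\,r(I)\le p$ and $\phi\,r(I)\le\phi$, respectively. The same holds on the right for $D_R$. So initially $a(J),b(J)\le p$, and the inherited zones protrude by at most $\phi$ on each side.

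From then on, the core grows only inside the window. The overhang on a closed side therefore never changes. An open side closes with overhang at most $p$ if both sides were open, and at most $t$ otherwise. This proves the bounds on $a$ and $b$.

The pairs $(\phi,\phi)$, $(\ell_1,1+v)$ and $((1+t)v,(1+t)v)$ are safe in cases 1, 2 and 3, respectively. Indeed, (2) follows from $p\phi\ge1$, $p(1+v)=1+p$ and $p(1+t)v=1+t$. Condition (3) holds for two equal overhangs of at least $\phi$, and in case 2 it follows from $1+\ell_1\le2+v=\phi\ell_1\le\phi(1+v)$.

Since $t\ge p$, these pairs increase coordinatewise from case 1 to case 3, and the same is true with the second pair mirrored. The algorithm always takes the least safe zone, so the zone never exceeds the pair of the current case. ∎

For trusted intervals we need two pairs of constants $(h,e)$:

$$
(h_A,e_A)=(v,\;\phi^2v),\qquad (h_B,e_B)=\left(\frac{1+p}t,\;\frac{1+\ell_1}t\right).
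$$

Both pairs satisfy $v\le h\le e$ and $h\le p+t$. This follows from $v\le\phi\le1+p\le p+t$, from $\ell_1\ge p$, and from $t\in\{1,p\}$ with $t\ge 1$.

**Lemma 3.4.** *For each of the two pairs $(h,e)$ there is a number $\kappa$ such that*

$$
p\kappa\ge1+h,\qquad 1+e\le\phi\kappa,\qquad 1+\kappa\le\phi e,\qquad e+\kappa\le R(C)-1.
$$

*Consequently $e,\kappa\ge\phi$. Moreover, $2(1+t)v\le R(C)-1$.*

*Proof.* In each case below, the first inequality is immediate from the choice of $\kappa$. The bound $e,\kappa\ge\phi$ follows from the two middle inequalities, as it did for (3).

*Case 1: $C\le3$.* Here $t=1$ and $1\le v\le\phi$.

- For pair $A$, take $\kappa=\max\{2\phi,v+v^2\}$, so that $e+\kappa=R(C)-1$. We have $1+e\le1+\phi^3=2\phi^2\le\phi\kappa$. Both $1+2\phi$ and $1+v+v^2\le(2+\phi)v$ are at most $\phi^3v=\phi e$.
- For pair $B$, take $\kappa=1+2v$, so that $e+\kappa=2\phi+\phi^2v\le R(C)-1$. We have $\phi e=\phi+2+v\ge1+\kappa$. Also $e\le\kappa$, because $\phi(\kappa-e)=\sqrt5\,v-2$. Hence $1+e\le1+\kappa\le\phi e\le\phi\kappa$.

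Finally, $2(1+t)v=4v\le\phi^2v+v+v^2\le R(C)-1$.

*Case 2: $C\ge3$.* Here $t=p$ and $1/\phi\le v\le1$. Both choices below give $e+\kappa=\phi^3v+\phi v^2=R(C)-1$.

- For pair $A$, take $\kappa=\phi v(1+v)$. Then $\phi\kappa-e=\phi^2v^2\ge1$, and $\phi e-\kappa-1=(\phi v-1)(1-v)\ge0$.
- For pair $B$, take $\kappa=v(2+v)$. Then $\phi e=\phi v+\kappa\ge1+\kappa$. Also $e\le\kappa$, because $\phi^2(\kappa-e)=v(v-1/\phi)$. Hence $1+e\le\phi\kappa$ as before.

Finally, $2(1+t)v=2+2v\le\phi^3v+\phi v^2$. Equality holds at $v=1/\phi$, and the right side grows faster in $v$. ∎

**Lemma 3.5.** *If $J$ is a held trusted interval, then $w(K(J))\le C\,w(J)$ and $w(Z(J))\le R(C)\,w(J)$.*

*Proof.* No later trusted interval conflicts with $J$, so its core and zone never change after it is accepted. Consider its acceptance, where $G(I)=Y(I)$ and all members of $D$ are untrusted.

Let $I\in D_L$. The right side of $I$ must be open. Otherwise, the points just to the left of $f(K(I))$ would belong to an earlier trusted interval. They would also belong to $J$, which meets $I$ and contains $z\ge f(K(I))$. This is impossible. So $I$ has one of two types:

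- Type $A$: both sides are open, and $\gamma(I)=p\,w(I)$.
- Type $B$: only the left side is closed, and $\gamma(I)=t\,w(I)$.

By Lemma 3.3, in both types $\ell(I),r(I)\le(1+v)w(I)$.

*Protrusion to the left.* Let $(h,e)$ be the pair for the type of the leftmost member of $D_L$, or either pair if $D_L$ is empty. By (4) and Lemma 3.3, the core and the zone of this member protrude to the left of $J$ by at most $hx$ and $ex$.

Every other $I\in D_L$ starts inside $J$, so $x\ge w(I)+\gamma(I)\ge(1+p)w(I)$. Its zone, and hence its core, protrudes to the left of $J$ by at most

$$
\ell(I)\le\frac{1+v}{1+p}\,x=vx\le hx\le ex.
$$

*Protrusion to the right.* The cores of $D_L$ lie in their windows, so they end before $z$. For the zones, note that $r(I)\le\phi^2\gamma(I)$. In type $A$ this is $\phi\le\phi^2p$, and in type $B$ it follows from $1+v\le\phi^2t$. So $Z(I)$ extends beyond $z$ by at most $r(I)-\gamma(I)\le\phi\gamma(I)\le\phi x$.

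The mirror argument applies to $D_R$, with $y$ and a pair $(h',e')$. We obtain

$$
a(J)\le hx,\qquad b(J)\le h'y.
$$

The inherited zones protrude by at most $\max\{ex,\phi y\}$ to the left of $J$, and by at most $\max\{e'y,\phi x\}$ to the right. Since $h,h'\le p+t$, the core of $J$ has length at most $(1+p+t)w(J)=C\,w(J)$.

For the zone, let $\kappa$ and $\kappa'$ be given by Lemma 3.4 for the two pairs, and put

$$
\ell^*=ex+\kappa'y,\qquad r^*=\kappa x+e'y.
$$

The interval with these overhangs contains the inherited zones, because $\kappa,\kappa'\ge\phi$. It is also safe. Using $pe'\ge p\phi\ge1$, we have

$$
w(J)+a(J)\le(1+h)x+y\le p\kappa x+pe'y=p\,r^*,
$$

$$
w(J)+\ell^*=(1+e)x+(1+\kappa')y\le\phi\kappa x+\phi e'y=\phi\,r^*,
$$

and the other two conditions are symmetric. As $Z(J)$ is the least such zone,

$$
\ell(J)+r(J)\le(e+\kappa)x+(e'+\kappa')y\le(R(C)-1)\,w(J).\qquad∎
$$

*Proof of Theorem 3.1.* Every held interval $I$ satisfies $w(K(I))\le C\,w(I)$ and $w(Z(I))\le R(C)\,w(I)$. For trusted $I$ this is Lemma 3.5. For untrusted $I$ it follows from Lemma 3.3 and the last claim of Lemma 3.4.

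Both $P$ and an optimal solution consist of disjoint intervals. Summing over the final held intervals, Lemma 3.2 gives

$$
w(P)\le\sum_I w(K(I))\le C\cdot ALG,\qquad OPT\le\sum_I w(Z(I))\le R(C)\cdot ALG.
$$

If the positive intervals are disjoint, they are all trusted, which gives strong consistency. ∎

Combining Theorem 3.1 with Theorems 2.1 and 2.2 gives two corollaries.

**Corollary 3.6.** *With total error $\eta$, Revoke-Zones achieves $ALG\ge\max\left\{\frac{OPT-\eta}{C},\frac{OPT}{R(C)}\right\}$.*

**Corollary 3.7.** *The best robustness of a deterministic algorithm with the optimal consistency $\phi^2$ is exactly $4\phi+3$.*

## 4 Lower Bounds

Our adversaries build chains of barely overlapping intervals, in the tradition of Woeginger [11] and Tomkins [10], and use small tiles as in Han [5].

Fix a deterministic $R$-robust algorithm with $R<\infty$. Every interval we present, after the first, conflicts with the interval currently held. The algorithm therefore always holds exactly one interval $I=[s,f)$, since robustness forbids holding none. We use two operations, and their mirror images.

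- To *tile* a subinterval of $I$ is to present a partition of it into intervals shorter than $w(I)/R$. Every tile is rejected, since accepting it would leave $ALG<OPT/R$.
- To *attach* an interval of *reach* $x$ on the right is to present $[f-\delta,f+x)$, for a small $\delta>0$.

A *position of value $q\ge1$*, facing right, is an input after which the algorithm holds a single interval $I=[s,f)$, together with a *family* of presented intervals that partitions $[f-q\,w(I),\,g)$ for some $g\in[s,f)$. Positions facing left are the mirror images. The first interval gives a position of value $1$, with an empty family. When working from a position, we scale so that $w(I)=1$ and reflect so that it faces right.

**Observation 4.1.** *From a position of value $q$, tile $[g,f-\delta)$ and attach an interval of reach $x$ on the right. Then $OPT\ge q+x$. If the new interval is accepted, we obtain a position of value $(q+x)/(x+\delta)$. If it is rejected, it forms by itself the family of a position of value $1+x$ facing left.*

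We parametrize the robustness as $R=\sigma^2/(\sigma-1)$ with $1<\sigma\le\phi$, which covers all $R\ge2\phi+1$. Put $\rho=1/(\sigma-1)$. Then $R=(\rho+1)^2/\rho$, and the roots of $\nu(R-\nu)=R$ are $\sigma$ and $1+\rho>\sigma$.

**Lemma 4.2.** *Every position has value at most $1+\rho$. Whenever the algorithm holds a single interval $I$, it accepts any attached interval of reach greater than $\rho\,w(I)$.*

*Proof.* Let $\nu$ be the supremum of the values of all positions. Tiling $[g,f)$ shows that $\nu\le R$.

In Observation 4.1, robustness forces acceptance whenever $x>R-q$. Letting $\delta\to0$ gives $\nu x\ge q+x$. Letting $x\downarrow R-q$ and then $q\to\nu$ gives $\nu(R-\nu)\ge R$. Hence $\nu\le1+\rho$.

Rejecting an attached interval of reach greater than $\rho\,w(I)$ would create a position of value greater than $1+\rho$. ∎

Let $\sigma_0\approx1.3247$ be the real root of $\sigma^3=\sigma+1$. The range $\sigma_0\le\sigma\le\phi$ corresponds to $2\phi+1\le R\le5.404\ldots$

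**Theorem 4.3.** *Let $\sigma_0\le\sigma\le\phi$ and $R=\sigma^2/(\sigma-1)$. Every deterministic algorithm that is $R$-robust and $C$-consistent has $C\ge\sigma^2+\sigma$.*

*Proof.* Call a position *clean* if its family is exactly the set of positive intervals presented, and the whole input lies in $[f-q\,w(I),f)$. Mirror images of clean positions are also clean. A single negative interval gives a clean position. Let $\mu$ be the supremum of the values of clean positions, so $1\le\mu\le1+\rho$.

Take a clean position of value $q$, and let $x>0$. Tile $[g,f-\delta)$ with positive intervals, and attach a positive interval $X$ of reach $x$ on the right. The positive intervals now partition $[f-q,f+x)$, which contains the whole input. So the predictions are accurate and $OPT=q+x$.

*Case 1: $X$ is rejected.* Consistency gives $C\ge q+x$. Now attach on the left a negative interval of reach $y>\rho$ and overlap $\delta'$. By Lemma 4.2 it is accepted, and it contains $f-q$ in its interior because $q-1\le\rho<y$. This is a clean position facing left, of value $(y+1+x)/(y+\delta')$. Letting $y\downarrow\rho$ and $\delta'\to0$ gives

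$$
\mu\ge1+\frac{1+x}\rho.
$$

*Case 2: $X$ is accepted.* Robustness gives $q+x\le R(x+\delta)$. Tile all but the last $\delta'$ of $X$ with negative intervals. Attach on the right a negative interval with overlap $\delta'$ and reach $y>R(x+\delta)-q-x$. Now $OPT\ge q+x+y>R\,w(X)$, so the new interval is accepted. The positive intervals form the family of a clean position of value $(q+x+y)/(y+\delta')$. Letting $\delta'\to0$ and $y$ decrease to its lower limit gives

$$
\mu\,\bigl(R(x+\delta)-q-x\bigr)\ge R(x+\delta).
$$

Fix $x$, and take a sequence of clean positions with $q\to\mu$ and $\delta\to0$. One of the two cases occurs infinitely often. So for every $x>0$,

$$
x\le\min\{C-\mu,\;\rho(\mu-1)-1\}\qquad\text{or}\qquad x\,\bigl((R-1)\mu-R\bigr)\ge\mu^2.
$$

The first alternative fails for large $x$, so $(R-1)\mu>R$, and in particular $\mu>1$. The second fails for every $x$ below

$$
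x^*(\mu)=\frac{\mu^2}{(R-1)\mu-R}.
$$

Therefore

$$
C\ge\mu+x^*(\mu)\qquad\text{and}\qquad\rho(\mu-1)-1\ge x^*(\mu).\tag{5}
$$

Substituting $R=(\rho+1)^2/\rho$ and $\sigma=(\rho+1)/\rho$ gives the identity

$$
\bigl(\rho(\mu-1)-1\bigr)\bigl((R-1)\mu-R\bigr)-\mu^2=\rho(\rho+1)(\mu-1)(\mu-\sigma^2).
$$

So the second inequality in (5) says that $\mu\ge\sigma^2$. The identity also shows that $x^*(\sigma^2)=\rho(\sigma^2-1)-1=\sigma$.

The derivative of $\mu+x^*(\mu)$ has the sign of $R(\mu-1)^2-\mu^2$, which is increasing for $\mu>R/(R-1)$. At $\mu=\sigma^2$ this expression equals $\sigma^2(\sigma^3-\sigma-1)\ge0$. Hence $\mu+x^*(\mu)$ is increasing for $\mu\ge\sigma^2$, and (5) gives $C\ge\sigma^2+\sigma$. ∎

Minimizing $\mu+x^*(\mu)$ without the constraint $\mu\ge\sigma^2$ gives Han's bound $R/(\sqrt R-1)^2$. The improvement comes from Case 1, where the adversary changes direction, and it is strict for $\sigma>\sigma_0$.

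At $R=2\phi+1$ we have $\sigma=\phi$ and $\sigma^2+\sigma=2\phi+1$. At this point, both the bound of Theorem 4.3 and the curve (1) have a finite nonzero slope. This gives the following.

**Corollary 4.4.** *A deterministic $(2\phi+1)$-robust algorithm cannot be better than $(2\phi+1)$-consistent. As $\epsilon\to0$, the best consistency at robustness $2\phi+1+\epsilon$ is $2\phi+1-\Theta(\epsilon)$.*

We next show that, under strong consistency, the first part of the curve (1) is exact. The forced decisions in the proof follow the outline of Han's argument for $C=\phi^2$ [5, Theorem 4].

**Theorem 4.5.** *Let $\phi^2\le C\le3$ and $v=1/(C-2)$. Every deterministic algorithm that is strongly $C$-consistent and $R$-robust has $R\ge1+\phi^2v+v+v^2$.*

*Proof.* Let $\nu_0\in[1,R]$ be the supremum of the values of positions reached with negative intervals only. Apply Observation 4.1 to such a position, with negative intervals and $x>\nu_0-1$. The attached interval must be accepted, since a rejection would give value $1+x>\nu_0$. Taking limits as in Lemma 4.2 gives $(\nu_0-1)^2\ge\nu_0$, so $\nu_0\ge\phi^2$.

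Fix a small $\epsilon>0$, and take such a position with value $q>\phi^2-\epsilon$ and $I=[0,1)$. Choose $0<\delta<\min\{\epsilon/3,\,1-g\}$. Put

$$
p=C-2,\qquad u=1+p+\epsilon,\qquad k=1+v,
$$

so that $Ck=2k+1+p$.

Tile $[g,1-\delta)$ with negative intervals and $[\delta,1-\delta)$ with positive intervals. Then present the positive interval $X=[1-\delta,u)$.

Suppose $X$ is rejected, and present the positive interval $[\delta-1,\delta)$. Then $ALG\le1$, while the positive intervals are disjoint and have weight $C+\epsilon-\delta>C$. This violates strong consistency, so $X$ is accepted.

Next, tile $[1-\delta,u-\delta)$ with negative intervals, and present the negative interval $W=[u-\delta,\,u-\delta+k)$.

Suppose $W$ is accepted. Tile $[u,\,u-2\delta+k)$ with positive intervals, and present the positive interval $[u-2\delta+k,\,u-2\delta+2k)$. Then $ALG\le k$, while the positive intervals are disjoint and have weight $2k+1+p+\epsilon-3\delta>Ck$. So $W$ is rejected.

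The family, the negative tiles and $W$ partition $[1-q,\,u-\delta+k)$, and the algorithm holds only $X$. Therefore

$$
R\ge\frac{q+p+\epsilon-\delta+k}{p+\epsilon+\delta}.
$$

Letting $\epsilon\to0$ gives $R\ge(\phi^2+p+k)/p=1+\phi^2v+v+v^2$. ∎

This matches (1) whenever $v+v^2\ge2\phi$, that is, for $C\le2+\frac{2}{\sqrt{1+8\phi}-1}\approx2.731$.

**Corollary 4.6.** *For $\phi^2\le C\le2.73$, Revoke-Zones has optimal robustness among all deterministic strongly $C$-consistent algorithms.*

For ordinary consistency, the exact trade-off strictly between the two endpoints remains open. By Corollary 4.6, an algorithm that improves on ours for $\phi^2<C\le2.73$ must use the fact that accurate predictions describe an *optimal* solution, and not only a feasible one.
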